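\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=32mm]{geometry}
\title{Representability of slices of the positive semidefinite cone by blocks of a given size is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sprod}[2]{\langle#1,#2\rangle}
\newcommand{\sxdeg}{\operatorname{sxdeg}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
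\newtheorem{prob}{Problem}

\begin{document}
\maketitle

\begin{abstract}
Averkov determined which slices of the positive semidefinite cone $\cS_+^3$ can be represented by linear matrix inequalities of size two. He asked for a characterization, for all $m<k$, of the slices of $\cS_+^k$ that can be represented by inequalities of size $m$, with any number of inequalities and additional variables. We show that for every $m\ge4$ and all sufficiently large $k$ this property is neither semi-algebraic nor decidable. In fact, every Diophantine equation with a parameter can be encoded in a family of slices that are representable exactly when the equation is solvable. We also construct slices $S_\lambda$, depending polynomially on $\lambda\in[1,2]^n$, whose optimal block size is three plus the dimension of the rational span of $\lambda_1,\ldots,\lambda_n$.
\end{abstract}

\section{Introduction}

Many small linear matrix inequalities (LMIs) are usually easier to handle than one large LMI. It is therefore natural to ask when a large LMI can be traded for small ones at the price of additional variables. Fawzi \cite{Faw19} proved that LMIs of size two cannot represent the cone of positive semidefinite matrices of size three. Averkov \cite{Ave19a} extended this to all sizes by means of a neighborliness obstruction (see also \cite{Sau20,BKT22}). In the other direction, Scheiderer showed that size two suffices for closed convex semi-algebraic sets in the plane \cite{Sch21} and for hyperbolicity cones with Nash-smooth boundary \cite{Sch25}. For LMIs of size three, a complete classification was given in \cite{Ave19b}. In this paper we show that the general classification problem contains Hilbert's tenth problem.

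Let $\cS^k$ be the space of real symmetric $k\times k$ matrices and $\cS_+^k$ the cone of positive semidefinite ones. A \emph{slice} of a cone $C$ is its intersection with a linear subspace. A \emph{$C$-lift} of a cone $S$ is a representation of $S$ as a linear image of a slice of $C$. The \emph{semidefinite extension degree} $\sxdeg(S)$, introduced in \cite{Ave19a}, is the least $m$ such that $S$ has an $(\cS_+^m)^N$-lift for some $N$.

By \cite[Theorem~1]{Ave19b}, a slice of $\cS_+^3$ has degree at most two precisely when it has dimension at most four or is cut out by orthogonality to a non-zero singular matrix. This condition is semi-algebraic and easy to test. Problem~1 of \cite{Ave19b} asks, for arbitrary $0<m<k$, for a characterization of the slices of $\cS_+^k$ of degree at most $m$. Our main result shows what such a characterization would have to contain. By a \emph{polynomial family of slices} we mean a family
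\[
 S_\tau=\cS_+^k\cap\lin\{A_0(\tau),\ldots,A_r(\tau)\},
\]
where the entries of the symmetric matrices $A_i(\tau)$ are polynomials in $\tau$ with rational coefficients.

\begin{thm}\label{main}
For every $m\ge4$ and every polynomial $D\in\Q[\tau,e_1,\ldots,e_n]$ there is a polynomial family of slices such that, for all real $\tau\in[0,1]$,
\[
 \sxdeg(S_\tau)=\begin{cases}
 m&\text{if $D(\tau,e)=0$ for some $e\in\Z_{\ge0}^n$,}\\
 m+1&\text{otherwise.}
 \end{cases}
\]
\end{thm}

For example, $D=\tau(e_1+1)-e_2$ gives slices that can be represented by blocks of size four if and only if $\tau$ is rational. Another choice of $D$ gives slices with this property if and only if $1/\tau$ is a prime number. The negative solution of Hilbert's tenth problem yields:

\begin{cor}\label{undec}
Let $m\ge4$ and let $k$ be fixed and sufficiently large.
\begin{itemize}
\item[(a)] No algorithm decides, for given rational matrices $A_0,\ldots,A_r\in\cS^k$, whether $\cS_+^k\cap\lin\{A_0,\ldots,A_r\}$ has an $(\cS_+^m)^N$-lift for some $N$.
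\item[(b)] For the slices that have such a lift, the least $N$ is not bounded by any computable function of $A_0,\ldots,A_r$.
\end{itemize}
\end{cor}

Arithmetic can also change the degree by an arbitrarily large amount.

\begin{thm}\label{rank}
For every $n\ge1$ there is a polynomial family of slices such that, for all $\lambda\in[1,2]^n$,
\[
 \sxdeg(S_\lambda)=3+\dim_\Q(\Q\lambda_1+\cdots+\Q\lambda_n).
\]
\end{thm}

Thus $S_\lambda$ needs blocks of size $n+3$ for almost all $\lambda$, while size four suffices as soon as $\lambda$ is rounded to a rational vector. In particular, semi-algebraic conditions cannot describe the degree even approximately:

\begin{cor}\label{nonsa}
Let $m\ge4$ and let $k$ be sufficiently large. No semi-algebraic condition on a subspace $L\subseteq\cS^k$ holds whenever $\sxdeg(\cS_+^k\cap L)\le4$ and fails whenever $\sxdeg(\cS_+^k\cap L)>m$.
\end{cor}

Table~\ref{status} compares these results with the previously settled cases.

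\begin{table}[htb]
\begin{center}
\begin{tabular}{llll}
\hline
$m$&$k$&\textbf{the property $\sxdeg(S)\le m$}&\textbf{source}\\
\hline
$1$&arbitrary&polyhedrality, decidable&\cite{BRS15}\\
$2$&$3$&explicit semi-algebraic condition&\cite{Ave19b}\\
$\ge4$&large&undecidable, not semi-algebraic&Corollaries \ref{undec} and \ref{nonsa}\\
\hline
\end{tabular}
\end{center}
\caption{\label{status}Slices $S$ of $\cS_+^k$ that are representable by blocks of size $m$.}
\end{table}

Both theorems come from one construction. To a system of polynomial $1$-forms we attach a spectrahedron. Its degree is governed by the number of terms needed to write a form of the system as $df_0+a_1df_1+\cdots+a_pdf_p$ with \emph{algebraic} functions $f_j$. Arithmetic enters because, for instance, $\sum_j\lambda_j\,d\log t_j$ is a multiple of the differential of an algebraic function only if the $\lambda_j$ are commensurable. The delicate part is the upper bound. It has to hold on the whole spectrahedron, and one spectrahedron has to accommodate Diophantine solutions of any size.

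Several of our tools are borrowed. We use the factorization theorem of Gouveia, Parrilo and Thomas \cite{GPT13} in Scheiderer's formulation by squares of tensors of small rank \cite{Sch21}. Taylor expansion of semi-algebraic factorizations was used for lower bounds in \cite{Sch18,Faw21}. The last step of our upper bound is a quantitative variant of \cite[Proposition~3.5]{Sch21} and \cite[Lemma~3.12]{Sch25}. We also use a classical residue argument \cite{Ros76} and the linear algebra of Pfaff's problem \cite{BCG91}. Reductions of Hilbert's tenth problem to differential equations go back at least to \cite{Adl69,DL84}.

We make no attempt to keep $k$ small. Our upper bound needs blocks of size four, so two block sizes remain open, including the second-order cone case.

\begin{prob}
For $m\in\{2,3\}$ and arbitrary $k$, is it decidable whether a rational slice of $\cS_+^k$ has degree at most $m$?
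\end{prob}

\section{Proofs}

Throughout, $T=[-1,1]^d$, and $\omega_x(w)$ is the value of a $1$-form $\omega$ at the point $x$ on the vector $w$. A Nash function is an analytic semi-algebraic function. We use the following standard facts \cite{BCR98}: semi-algebraic relations have semi-algebraic selections, semi-algebraic functions are Nash on a dense open set, and the constant rank theorem holds for Nash maps.

The degree of a non-empty compact convex set $K$ is defined as the degree of the cone over $K$. By homogenization, $\sxdeg(K)\le m$ if and only if $K$ is a projection of a set given by finitely many LMIs of size at most $m$.

A function on a product $K\times W$ has \emph{rank} at most $m$ if it can be written as $\sum_{j=1}^m a_j(\Phi)F_j(v)$ for $\Phi\in K$ and $v\in W$. Let $\Sigma_m$ be the set of finite sums of squares of such functions.

\begin{prop}[see \cite{GPT13,Sch21}]\label{fact}
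Let $K$ be non-empty, compact and convex, and let $s(\Phi,v)$ be affine in $\Phi$ for each $v\in W$.
\begin{itemize}
\item[(a)] If $s\in\Sigma_m$ on $K\times W$, then there is a projection $K'\supseteq K$ of a set given by LMIs of size $m$ such that $s\ge0$ on $K'\times W$.
\item[(b)] If $\sxdeg(K)\le m$, and $s$ is semi-algebraic and non-negative on $K\times W$, then $s\in\Sigma_m$ with semi-algebraic factors $a_j,F_j$.
\end{itemize}
\end{prop}
\begin{proof}
\emph{(a):} Write $s=\sum_\nu\sprod{A_\nu(\Phi)}{F_\nu(v)}^2$ with maps $A_\nu,F_\nu$ into $\R^m$. Let $K'$ consist of all $\Phi$ such that $s(\Phi,\cdot)=\sum_\nu F_\nu^\top Z_\nu F_\nu$ on $W$ for some $Z_\nu\in\cS_+^m$.

\emph{(b):} After passing to a face, the lift is strictly feasible. Conic duality then gives $s(\Phi,v)=\sum_i\operatorname{tr}(A_i(\Phi)B_i(v))$ with positive semidefinite matrices of size at most $m$, which can be selected semi-algebraically. Each trace is the sum of the squared entries of $A_i^{1/2}B_i^{1/2}$.
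\end{proof}

\subsection{The spectrahedron of a system of $1$-forms}

Fix integers $d,B\ge2$ and $q\ge0$. Let $\omega_0,\ldots,\omega_q$ be $1$-forms on $\R^d$ whose components are polynomials of degree at most $B$ with coefficients in $[-B,B]$. Let $0<\eps\le1$, and put $\eps_0=\eps^2$ and $\eps_1=\cdots=\eps_q=\eps$.

Let $\cL$ be the set of non-zero linear forms in $X=(X_1,\ldots,X_d)$ with coefficients in $\{-1,0,1\}$. The set $\cH=\{\ell^2,\ell^3:\ell\in\cL\}$ spans all quadratic and all cubic forms. We introduce variables $v=(w,u)$, where $w\in\R^d$ and $u$ is indexed by $\iota\in\cH\sqcup\{0,\ldots,q\}$, and define
\begin{align*}
 g_h(x,v)&=u_h-h(x)-dh_x(w-x)&&(h\in\cH),\\
 g_i(x,v)&=u_i+\eps_i\,\omega_{i,x}(w-x)&&(0\le i\le q).
\end{align*}
Each of these polynomials has the form $g_\iota=u_\iota+\alpha_\iota(x)+\beta_\iota(x)w$.

Let $\Phi$ range over the linear functionals with $\Phi(1)=1$ on the polynomials in $X$ of degree at most $2B+2$. We apply $\Phi$ to vectors and $1$-forms componentwise. Let $\cN$ be a finite set of rational points on the boundary of $T$, to be chosen below. Define $K_0$ by
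\begin{align}
 |\Phi(X^\nu)|&\le1&&(|\nu|\le2B+2),\label{K1}\\
 \Phi\bigl((1\pm X^\nu)(\ell-r)^2\bigr)&\ge0&&(|\nu|\le2B,\ \ell\in\cL,\ r\in\R),\label{K2}\\
 \Phi\bigl((\beta_\iota w-r)^2\bigr)&\ge0&&(\text{all }\iota,\ w\in\cN,\ r\in\R),\label{K3}
\end{align}
and put
\[
 s(\Phi,v)=\Phi\Bigl(\sum_\iota g_\iota(X,v)^2\Bigr),\qquad
 K=\{\Phi\in K_0: s(\Phi,v)\ge0\text{ for all }v\}.
\]
A quadratic polynomial is non-negative if and only if its Gram matrix is positive semidefinite. Hence $K_0$ is given by finitely many LMIs of size at most two, and $K$ by one further LMI. The set $K$ is compact and contains the evaluations at all points of $T$.

Homogenize these LMIs and arrange them block-diagonally. By \eqref{K1}, the resulting pencil is injective and identifies the cone over $K$ with a slice of some $\cS_+^k$. If $\eps$ is rational and the $\omega_i$ depend on parameters polynomially over $\Q$, we obtain a polynomial family of slices. It thus suffices to compute $\sxdeg(K)$.

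For $\Phi\in K_0$ we write
\[
 x=\Phi(X)\in T,\qquad \Var(f)=\Phi(f^2)-\Phi(f)^2,\qquad \sigma=\sum_j\Var(X_j).
\]
By \eqref{K1} and \eqref{K2}, we have $0\le\sigma\le d$.

\begin{prop}\label{structure}
One can choose $\cN$, a cube $W$ and a constant $C$, depending only on $d,q,B$, such that the following holds for all $\Phi\in K_0$.
\begin{itemize}
\item[(a)] $|\Phi(f)-f(x)|\le C\sigma$ if $f$ has degree at most $2B+2$ and coefficients in $[-1,1]$.
\item[(b)] There is $v^0=(w^0,u^0)\in W$, depending on $\Phi$, with $\Phi(g_\iota(X,v^0))=0$ for all $\iota$ and
\begin{equation}\label{dec}
 s(\Phi,v)=s(\Phi,v^0)+\sum_\iota r_\iota^2+\frac{\sigma}{4d}|w-w^0|^2+s'(\Phi,v)
\end{equation}
for all $v$. Here $r_\iota=u_\iota-u_\iota^0+\Phi(\beta_\iota)(w-w^0)$, and $s'\in\Sigma_2$.
\end{itemize}
\end{prop}
\begin{proof}
\emph{(a):} The Taylor remainder $f(X)-f(x)-df_x(X-x)$ is a linear combination, with bounded coefficients, of polynomials $X^\nu(\ell-\ell(x))^2$ with $|\nu|\le2B$ and $\ell\in\{X_i,X_i\pm X_j\}$. By \eqref{K2}, the value of $\Phi$ on such a polynomial is at most $\Var(\ell)$ in absolute value. Moreover $\Var(\ell)\le2\sigma$, because these variances are non-negative and
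\begin{equation}\label{par}
 \Var(X_i+X_j)+\Var(X_i-X_j)=2\Var(X_i)+2\Var(X_j).
\end{equation}

\emph{(b):} We have $s=\sum_\iota\Phi(g_\iota)^2+G(w)$, where $G(w)=\sum_\iota\Var(\alpha_\iota+\beta_\iota w)$. By (a), the coefficients of the quadratic polynomial $G$ are bounded by a constant times $\sigma$, and the constant does not depend on $\cN$. The quadratic part of $G$ is $G_2(w)=\sum_\iota\Var(\beta_\iota w)$.

Let $w\in\cN$, say $|w_i|=1$. By \eqref{K3}, all summands of $G_2(w)$ are non-negative. The summand for $h=\ell^2$ is $4\ell(w)^2\Var(\ell)$. If $|w_j|\ge1/2$, then $\ell=X_j$ contributes at least $\Var(X_j)$. Otherwise the two forms $\ell=X_i\pm X_j$ do so, by \eqref{par}. Hence $G_2(w)\ge\sigma$. For a sufficiently dense $\cN$ it follows that $G_2\ge\sigma/2$ on the boundary of $T$, and so $G_2(w)\ge\frac{\sigma}{2d}|w|^2$ for all $w$.

Consequently $G$ has a minimizer $w^0$ of bounded norm. (If $\sigma=0$, then $G=0$ and we take $w^0=0$.) Put $u^0_\iota=-\Phi(\alpha_\iota+\beta_\iota w^0)$. Then $v^0$ lies in a fixed cube $W$, and
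\[
 s(\Phi,v)=s(\Phi,v^0)+\sum_\iota r_\iota^2+G_2(w-w^0).
\]
For $\sigma>0$, the forms $G_2(w)/\sigma-|w|^2/(4d)$ lie in a compact set of positive definite forms. Such a set is contained in the cone generated by the squares of finitely many linear forms $l$. Since $l(w)-l(w^0)$ has rank at most two, \eqref{dec} follows.
\end{proof}

From now on, $\cN$ and $W$ are as in Proposition~\ref{structure}.

\subsection{An upper bound}

We call a family of real polynomials \emph{bounded} if it is uniformly bounded on every compact set of complex points. The degrees need not be bounded. By Cauchy's estimates, an equivalent condition is that $\sum_\nu|f_\nu|R^{|\nu|}$ is bounded over the family for every $R$, where the $f_\nu$ are the coefficients of $f$. Sums, products, compositions, derivatives and integrals from $0$ preserve boundedness.

\begin{prop}\label{hat}
To every polynomial $f(x)$ one can assign a polynomial $\hat f$ in $w$ and $(u_h)_{h\in\cH}$, and polynomials $H_{f,h}$ in these variables and $x$, such that
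\[
 E_f(x,v):=\hat f(v)-f(x)-df_x(w-x)=\sum_{h\in\cH}H_{f,h}(x,v)\,g_h(x,v).
\]
If $f$ runs through a bounded family, then so do $\hat f$ and the $H_{f,h}$.
\end{prop}
\begin{proof}
With $\xi=w-x$ we have
\[
 g_{\ell^2}=u_{\ell^2}-\ell(w)^2+\ell(\xi)^2,\qquad
 g_{\ell^3}=u_{\ell^3}-\ell(w)^3+3\ell(w)\ell(\xi)^2-2\ell(\xi)^3.
\]
So, modulo the ideal generated by the $g_h$, each monomial $M$ of degree two or three in $\xi$ is congruent to a polynomial $\tilde M$ in $w$ and the $u_h$. Fix these finitely many congruences.

As a polynomial in $(w,\xi)$, the expression $f(w-\xi)+df_{w-\xi}(\xi)$ has no terms of degree one in $\xi$. Write each $\xi^\nu$ with $|\nu|\ge2$ as a product $M_1\cdots M_j$ of monomials of degree two or three, and replace it by $\tilde M_1\cdots\tilde M_j$. This defines $\hat f$. The identity
\[
 M_1\cdots M_j-\tilde M_1\cdots\tilde M_j=\sum_i\tilde M_1\cdots\tilde M_{i-1}(M_i-\tilde M_i)M_{i+1}\cdots M_j
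\]
defines the $H_{f,h}$. On a given compact set, the contribution of a monomial $w^\mu\xi^\nu$ to $\hat f$ or $H_{f,h}$ is at most $R^{|\mu|+|\nu|}$ for a suitable $R$. This proves the last assertion.
\end{proof}

\begin{prop}\label{upper}
For all $d,q,B$ and every bounded family $\cF$ there is $\eps^*>0$ with the following property. Let $\eps\le\eps^*$, $p\ge1$ and $c\in[-B,B]^q$. Let $\pi=\mathrm{id}+\eps\phi$ be a map $\R^d\to\R^d$, where the components of $\phi$ lie in $\cF$. Suppose that on $2T$ each of the forms
\[
 \pi^*\Bigl(\omega_0+\sum_{i\ge1}c_i\omega_i\Bigr),\quad\pi^*\omega_1,\quad\ldots,\quad\pi^*\omega_q
\]
can be written as $df_0+\sum_{j\ge1}a_jdf_j$ with $f_j\in\cF$ and functions $a_j$ satisfying $\sum_j|a_j|\le B$. Suppose that the sum has $p$ terms for the first form and one term for each of the others. Then $\sxdeg(K)\le p+3$.
\end{prop}
\begin{proof}
All constants $C$ depend only on $d,q,B,\cF$, and $\eps$ is small in terms of these data. We show that $s\in\Sigma_{p+3}$ on $K\times W$. This suffices. Indeed, if $K'$ is as in Proposition~\ref{fact}(a), then every $\Phi\in K_0\cap K'$ satisfies $s(\Phi,v^0)\ge0$ and hence lies in $K$, by \eqref{dec}. Thus $K=K_0\cap K'$.

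\emph{Step~1: change of coordinates.} For $h\in\cH$ write $h\circ\pi=h+\eps\phi_h$. The $\phi_h$ belong to a bounded family. Consider the map $v'\mapsto v$ given by
\[
 w=w'+\eps\hat\phi(v'),\qquad u_h=u_h'+\eps\hat\phi_h(v'),\qquad u_i=u_i'.
\]
By Brouwer's theorem, every $v\in W$ has a preimage $v'$ with $|v'-v|_\infty\le1$, and every $x\in T$ has a preimage $x'\in2T$ under $\pi$. Fix such preimages. Then $v'$ is a function of $v$, while $x,x',\sigma,v^0$ are functions of $\Phi$. Put $g_h'=g_h(x',v')$ and $E_f'=E_f(x',v')$. Substitution and the chain rule give
\begin{align}
 w-x&=d\pi_{x'}(w'-x')+\eps E'_\phi,\label{ch1}\\
 g_h(x,v)&=g_h'+\eps\bigl(E'_{\phi_h}-dh_x(E'_\phi)\bigr).\label{ch2}
\end{align}
By Proposition~\ref{structure}, $|g_h(x,v^0)|\le C\sigma$. By Proposition~\ref{hat}, the last term of \eqref{ch2} is at most $C\eps\max_h|g_h'|$ in absolute value. Therefore
\begin{equation}\label{small}
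 |g_h'|\le C\sigma\qquad\text{at }v=v^0.
\end{equation}

\emph{Step~2: error terms.} For a function $F$ of finite rank on $K\times W$, let $\|F\|$ be the infimum of $\sum_j\sup|a_j|\sup|F_j|$ over all finite representations $F=\sum_ja_j(\Phi)F_j(v)$. This norm is submultiplicative. Write $\Delta F=F(\Phi,v)-F(\Phi,v^0)$.

The linear form $\rho_h=\Phi(dh)-dh_x$ has size at most $C\sigma$. Define
\[
 \delta_j=\sqrt{\sigma/(4d)}\,\Delta w_j',\qquad
 \gamma_h=\Delta g_h'-\rho_h\Delta w'=\Delta u_h'-(dh_{x'}+\rho_h)\Delta w'.
\]
We write $O(\kappa)$ for a linear combination of the $\delta_j$ and $\gamma_h$ whose coefficients are functions of norm at most $C\kappa$. The definitions show that $\sqrt\sigma\Delta w'_j$, $\sqrt\sigma\Delta u_h'$ and $\Delta g_h'$ are $O(1)$.

Let $F$ be a polynomial in $x',w'$ and the $u_h'$ from a bounded family. Then $\|F\|\le C$, and $\Delta F$ is a combination of the $\Delta w'_j$ and $\Delta u'_h$ with coefficients of norm at most $C$. So $\sqrt\sigma\Delta F=O(1)$. Together with \eqref{small}, this gives
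\begin{equation}\label{DE}
 \Delta\hat f(v')-df_{x'}\Delta w'=\Delta E_f'
 =\sum_hH_{f,h}(x',v')\,\Delta g_h'+\sum_h\bigl(\Delta H_{f,h}(x',v')\bigr)\,g_h'\big|_{v=v^0}=O(1)
\end{equation}
for all $f$ from a bounded family.

\emph{Step~3: approximation of the squares in \eqref{dec}.} From $\Delta w=\Delta w'+\eps\Delta\hat\phi(v')$, \eqref{ch2} and \eqref{DE} we obtain
\[
 \sqrt{\sigma/(4d)}\,\Delta w_j=\delta_j+O(\eps),\qquad
 r_h=\Delta g_h(x,v)-\rho_h\Delta w=\gamma_h+O(\eps).
\]
Let $\pi^*\omega=df_0+\sum_ja_jdf_j$ be one of the forms in the hypothesis. Using Proposition~\ref{structure}(a), then \eqref{ch1} and \eqref{DE}, we get
\begin{align*}
 \Phi(\omega)\Delta w&=\omega_x\Delta w+O(1)=(\pi^*\omega)_{x'}\Delta w'+O(1)\\
 &=\Delta\hat f_0(v')+\sum_ja_j(x')\Delta\hat f_j(v')+O(1).
\end{align*}
Now $r_i=\Delta u_i+\eps\Phi(\omega_i)\Delta w$ for $i\ge1$, and
\[
 r_0+\eps\sum_{i\ge1}c_ir_i=\Delta\Bigl(u_0+\eps\sum_{i\ge1}c_iu_i\Bigr)+\eps^2\,\Phi\Bigl(\omega_0+\sum_{i\ge1}c_i\omega_i\Bigr)\Delta w.
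\]
It follows that
\[
 r_i=\gamma_i+O(\eps)\quad(i\ge1),\qquad r_0+\eps\sum_{i\ge1}c_ir_i=\gamma_0+O(\eps^2)
\]
with functions $\gamma_0,\ldots,\gamma_q$ of the form
\begin{equation}\label{shape}
 F_0(v)+\sum_{j\ge1}\tilde a_j(\Phi)F_j(v)+\tilde a_0(\Phi).
\end{equation}
The sum in \eqref{shape} has $p$ terms for $\gamma_0$ and one term for $\gamma_1,\ldots,\gamma_q$. The $\delta_j$ have this form with one term. So do the $\gamma_h$, because $dh_{x'}+\rho_h$ is a multiple of $\ell$ when $h$ is a power of $\ell$.

Let $\Gamma$ be the list of all $\delta_j,\gamma_h,\gamma_i$. By \eqref{shape}, $\gamma\pm\gamma'$ has rank at most $p+3$ for all $\gamma,\gamma'\in\Gamma$. The estimates above give
\begin{equation}\label{almost}
 \sum_\iota r_\iota^2+\frac\sigma{4d}|\Delta w|^2=\sum_{\gamma\in\Gamma}\gamma^2+\sum_{\gamma,\gamma'\in\Gamma}\mu_{\gamma\gamma'}\gamma\gamma',
 \qquad\|\mu_{\gamma\gamma'}\|<\kappa:=C\eps.
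\end{equation}

\emph{Step~4: absorption.} The right-hand side of \eqref{almost} equals
\[
 (1-|\Gamma|\kappa)\sum_\gamma\gamma^2+\sum_{\gamma,\gamma'}\Bigl(\frac{\kappa+\mu_{\gamma\gamma'}}4(\gamma+\gamma')^2+\frac{\kappa-\mu_{\gamma\gamma'}}4(\gamma-\gamma')^2\Bigr).
\]
For small $\eps$ we have $|\Gamma|\kappa\le1$. The identity $2(1+ab)=(1+a)(1+b)+(1-a)(1-b)$ shows that $\kappa\pm\mu$ is a finite sum of products of a non-negative function of $\Phi$ and a non-negative function of $v$ whenever $\|\mu\|<\kappa$. Hence \eqref{almost} belongs to $\Sigma_{p+3}$. Since $s(\Phi,v^0)\ge0$ on $K$, so does $s$.
\end{proof}

\subsection{A lower bound}

From now on the coordinates of $\R^d$ are $(y,z_0,\ldots,z_q,t)$, and
\begin{equation}\label{forms}
 \omega_0=d(z_0+y^2)+\eta_0,\qquad\omega_i=dz_i+\eta_i\quad(1\le i\le q),
\end{equation}
where the $\eta_i$ are polynomial $1$-forms in the group of variables $t$. The variable $y$ serves to raise the lower bound by one, so that it meets the upper bound.

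\begin{prop}\label{lower}
Let $\sxdeg(K)\le m$. Then there are Nash functions $c_0=1,c_1,\ldots,c_q$ and $f_1,\ldots,f_{m-2}$ on a non-empty open set of points $(z,t)$ with $|t|_\infty<1$ such that, at every point,
\[
 \sum_{i=0}^qc_i(dz_i+\eta_i)\in\lin\{df_1,\ldots,df_{m-2}\}.
\]
Moreover $|c_i|\le C\eps^{-4}$, where $C$ depends only on $d$.
\end{prop}
\begin{proof}
Let $\Phi$ be the evaluation at $x\in T$. For $\zeta\in T$, let $v$ be given by $w=\zeta$, $u_h=h(\zeta)$ and $u_i=0$. Proposition~\ref{fact}(b) yields
\begin{equation}\label{slack}
 \sum_i\eps_i^2\,\omega_{i,x}(\zeta-x)^2+\sum_h\bigl(h(\zeta)-h(x)-dh_x(\zeta-x)\bigr)^2=\sum_\nu\sprod{A_\nu(x)}{F_\nu(\zeta)}^2
\end{equation}
with finitely many semi-algebraic maps $A_\nu,F_\nu\colon T\to\R^m$. We work in an open ball on which all of them are Nash.

Setting $\zeta=x$ gives $\sprod{A_\nu}{F_\nu}=0$. The terms of second order in $\zeta-x$ give $\sum_\nu\sprod{A_\nu}{dF_\nu}^2=\sum_i\eps_i^2\omega_i^2$. The $\omega_i$ are linearly independent at every point, so
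\[
 \sprod{A_\nu}{dF_\nu}=\sum_ic_{\nu i}\omega_i,\qquad\sum_\nu c_{\nu i}^2=\eps_i^2\le1,
\]
with Nash functions $c_{\nu i}$.

Replace the coordinate $z_0$ by $\tilde z_0=z_0+y^2$, and let $\partial$ be the derivative with respect to $y$ in the new coordinates. Then $\omega_i(\partial)=0$ for all $i$. Put $b_\nu=\frac12\sprod{A_\nu}{\partial^2F_\nu}$. Fix $x$ and a real number $\kappa$, and let $\zeta$ arise from $x$ by increasing $y$ by $r$ and $\tilde z_0$ by $\kappa r^2$. Then $\omega_{0,x}(\zeta-x)=(\kappa-1)r^2$, and $\omega_{i,x}(\zeta-x)=0$ for $i\ge1$. The coefficients of $r^4$ in \eqref{slack} give
\[
 \eps^4(\kappa-1)^2+b=\sum_\nu(c_{\nu0}\kappa+b_\nu)^2,
\]
where $b$ is independent of $\kappa$ and bounded in terms of $d$. Hence $\sum_\nu c_{\nu0}b_\nu=-\eps^4$ and $\sum_\nu b_\nu^2\le C$.

By the Cauchy--Schwarz inequality, the sum of $c_{\nu0}^2$ over all $\nu$ with $b_\nu\ne0$ is at least $\eps^8/C$. On the other hand $\sum_{\nu,i}c_{\nu i}^2\le d$. So, after enlarging $C$, there is $\nu$ with
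\[
 b_\nu\ne0,\qquad |c_{\nu i}|<C\eps^{-4}|c_{\nu0}|\quad\text{for all }i.
\]
These conditions persist near $x$. Write $A=A_\nu$ and $F=F_\nu$.

Differentiating $\sprod AF=0$ and $\sprod A{\partial F}=0$ gives $\sprod{\partial A}F=0$ and $\sprod{\partial A}{\partial F}=-2b_\nu\ne0$. Thus $\partial F$ is nowhere a multiple of $F$. Pass to a smaller open set and reorder the components $F^1,\ldots,F^m$ of $F$ so that $F^m\ne0$ and the functions $f_j=F^j/F^m$ satisfy $\partial f_{m-1}\ne0$. Since $\sprod AF=0$, we have
\[
 \sum_ic_{\nu i}\omega_i=F^m\sum_{j<m}A^jdf_j.
\]
A level set of $f_{m-1}$ is locally the graph of a Nash function $y=y(\tilde z_0,z_1,\ldots,z_q,t)$. Restrict the last identity to this graph, divide by $c_{\nu0}$, and rename $\tilde z_0$ as $z_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rank}]
Take $q=0$ and $t=(P,t_1,\ldots,t_n)$. For $\eps\le1/4$ put
\[
 \theta=\sum_j\frac{\lambda_j\,dt_j}{1+\eps t_j},\qquad\tilde P=P\prod_j(1+\eps t_j),\qquad\eta_0=\tilde P\theta.
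\]
The form $\eta_0$ is polynomial, and its degree and coefficients are bounded in terms of $n$. Let $p=\dim_\Q(\Q\lambda_1+\cdots+\Q\lambda_n)$. We can write $\lambda=\sum_{i=1}^p\vartheta_i\nu^{(i)}$ with real numbers $\vartheta_i$ that are linearly independent over $\Q$ and linearly independent vectors $\nu^{(i)}\in\Z^n$.

\emph{Upper bound.} Rational points are dense in the $p$-dimensional space spanned by the $\nu^{(i)}$. By Carath\'eodory's theorem, $\lambda=\sum_{i=1}^p\kappa_i\mu^{(i)}$ with $\kappa_i\ge0$ and rational vectors $\mu^{(i)}\in(1/2,3)^n$. In particular $\sum_i\kappa_i\le4$. Let $M$ be a common denominator of the $\mu^{(i)}$. Define $\pi$ by
\[
 1+\eps t_j=(1+\eps t_j'/M)^M,
\]
leaving $y,z_0,P$ unchanged. Put $h_i=\prod_j(1+\eps t_j'/M)^{M\mu^{(i)}_j}$ and $f_i=(h_i-1)/\eps$. Then
\[
 \pi^*\omega_0=d(z_0+y^2)+\sum_{i=1}^p\frac{\kappa_i\,(\tilde P\circ\pi)}{h_i}\,df_i.
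\]
The components of $(\pi-\mathrm{id})/\eps$ and the $f_i$ are majorized coefficientwise by $\exp(3\sum_jt_j')$. So they lie in a bounded family that does not depend on $\lambda$ or $\eps$. On $2T$ we have $1/2\le(1+\eps t_j'/M)^M\le2$, so the coefficients of the $df_i$ are bounded in terms of $n$. By Proposition~\ref{upper}, there is a rational $\eps$ such that $\sxdeg(K)\le p+3$ for all $\lambda$. Fix this $\eps$.

\emph{Lower bound.} Put $H_i=\prod_j(1+\eps t_j)^{\nu^{(i)}_j}$, so that $\eps\theta=\sum_i\vartheta_i\,dH_i/H_i$. If $\theta$ vanishes on a Nash manifold, then the $H_i$ are locally constant on it. Indeed, along any Nash arc in the manifold, the $H_i$ extend to meromorphic functions on a compact Riemann surface. Taking residues gives $\sum_i\vartheta_i\operatorname{ord}(H_i)=0$ at every point of the surface. So the $H_i$ have no zeros or poles and are constant.

Let $m=\sxdeg(K)$. A fiber of the map $(f_1,\ldots,f_{m-2})$ from Proposition~\ref{lower} contains a connected Nash manifold $\cY$ of codimension at most $m-2$ on which $\tilde P\ne0$ and $dz_0=-\tilde P\theta$. In the ambient space, the functions $z_0,\tilde P,H_1,\ldots,H_p$ have independent differentials.

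If $z_0$ is constant on $\cY$, then $\theta$ vanishes on $\cY$, and the codimension of $\cY$ is at least $p+1$. Otherwise we may assume that $dz_0\ne0$ on $\cY$. Since $\theta$ is closed, $d\tilde P\wedge\theta=0$ on $\cY$. Hence $\theta$ and $d\tilde P$ vanish on a level set of $z_0$ in $\cY$, and this level set has codimension at least $p+2$ in the ambient space. In both cases $m-2\ge p+1$.
\end{proof}

\subsection{Diophantine equations}

We first express integrality by a differential equation in a single variable $\xi$. An integer vector $e$ will be encoded as $e_j=b_j^2/\kappa^2$ with $b$ on the unit sphere, which keeps all parameters bounded. For real $\kappa,b_1,\ldots,b_n$ put
\[
 \psi(\xi)=\sum_{j=1}^nb_j^2\sum_{l\in\{2j-1,2j\}}\frac{2l\xi}{1+l\kappa^2\xi^2}.
\]

\begin{prop}\label{ode}
Let $\sum_jb_j^2=1$. If $F'+\psi F=1$ has a Nash solution on some interval, then $\kappa\ne0$ and all $b_j^2/\kappa^2$ are integers.
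\end{prop}
\begin{proof}
The conjugates of an algebraic solution over $\R(\xi)$ are solutions. Their mean is a rational solution $F$. If $F$ has a pole of order $r$ at a point, then comparing leading terms shows that $\psi$ has residue $r$ there.

If $\kappa=0$, then $\psi$ is a non-zero multiple of $\xi$. So $F$ is a polynomial, and $F'+\psi F$ is zero or has positive degree, a contradiction.

Let $\kappa\ne0$ and put $e_j=b_j^2/\kappa^2$. Suppose that $e_j\notin\Z$ for some $j$. Let $r_l=1/(|\kappa|\sqrt l)$. The function $\psi$ has residue $e_j>0$ at $\mathrm{i}r_{2j}$ and at $\mathrm{i}r_{2j-1}$, and no pole on the segment between them. Hence $F$ has no pole on the closed segment. The function
\[
 \mu(r)=\prod_{j'=1}^n\ \prod_{l\in\{2j'-1,2j'\}}|1-l\kappa^2r^2|^{e_{j'}}
\]
is positive on $(r_{2j},r_{2j-1})$ and vanishes at both endpoints. On this interval $\frac{d}{dr}\bigl(\mu(r)F(\mathrm{i}r)\bigr)=\mathrm{i}\mu(r)$. Integration gives $\int\mu=0$, a contradiction.
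\end{proof}

Next we turn the Diophantine equation into a question about an affine space of $1$-forms.

\begin{prop}\label{gadget}
For every $D\in\Q[\tau,e_1,\ldots,e_n]$ there are polynomial $1$-forms $\theta_0,\ldots,\theta_q$ over $\Q$ in variables $\xi$ and $Y=(Y_0,\ldots)$, a bounded family $\cF$ and a constant $B$ with the following properties. The form $\theta_0$ depends affinely on $\tau$, and nothing else depends on $\tau$. For $\tau\in[0,1]$ and $c\in\R^q$, write $\theta_c=\theta_0+\sum_{i\ge1}c_i\theta_i$.
\begin{itemize}
\item[(a)] The form $\theta_0$ has the shape $dU+Vd\xi$, and each of $\theta_1,\ldots,\theta_q$ has the shape $dU$ or $Vd\xi$, with polynomials $U,V$.
\item[(b)] For $|\xi|\le1$ we have $|\theta_c(\partial/\partial Y_0)-1|\le B(1+|c|_\infty)|\xi|^5$.
\item[(c)] If $D(\tau,e)=0$ has a solution in $\Z_{\ge0}^n$, then $\theta_c=a\,df$ for some $c\in[-B,B]^q$, some $f\in\cF$ and a function $a$ with $|a|\le B$ for $|\xi|\le2$.
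\item[(d)] If some $\theta_c$ vanishes on a Nash hypersurface at whose points $\theta_c(\partial/\partial Y_0)\ne0$, then $D(\tau,e)=0$ has a solution in $\Z_{\ge0}^n$.
\end{itemize}
\end{prop}
\begin{proof}
Adding unknowns, we may assume that $n\ge2$ and that $D$ does not involve $e_n$. Put $J=n+2$ and $\lambda=(\lambda_1,\ldots,\lambda_J)=(\lambda_1,\kappa,b_1,\ldots,b_n)$. Consider the polynomial
\[
 G(\lambda)=\Bigl(\sum_jb_j^2-1\Bigr)^2+\Bigl(\kappa^{2\deg D}D\bigl(\lambda_1,b_1^2/\kappa^2,\ldots,b_n^2/\kappa^2\bigr)\Bigr)^2.
\]

We modify $\psi$ so that $\lambda$ can be read off from its Taylor coefficients. Below, $\equiv$ is congruence modulo $\xi^{J+1}$. Let $R$ be the Taylor polynomial of degree $J+1$ in $\xi$ of
\[
 \exp\int_0^\xi\Bigl(\psi(r)-1-\sum_{j=1}^J\lambda_jr^j\Bigr)dr,
\]
and put $\chi=\psi-R'/R$. Then $\chi\equiv1+\sum_j\lambda_j\xi^j$. Let $\Pi=\prod_{l=1}^{2n}(1+l\kappa^2\xi^2)$, and let $I$ be the Taylor polynomial of degree $J$ of $1/(R\Pi)$. Then $R$, $Q:=R\Pi I$ and $M:=\chi Q$ lie in $\Q[\lambda,\xi]$, and
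\begin{equation}\label{cong}
 Q\equiv1,\qquad M\equiv1+\sum_j\lambda_j\xi^j.
\end{equation}

Let $\delta$ bound the degrees of $G,R,Q,M$ in $\lambda$. Introduce variables $Y_\nu$ for $\nu\in\Z_{\ge0}^J$ with $|\nu|\le\delta$, and put $L=\sum_\nu\lambda^\nu Y_\nu$. Consider the affine space of linear functionals $\Lambda$ on the polynomials in $\lambda$ of degree at most $2\delta$ that satisfy
\[
 \Lambda(1)=1,\qquad\Lambda(\lambda_1)=\tau,\qquad\Lambda(G)=0.
\]
Since $1,\lambda_1,G$ are linearly independent, this space has a base point that is affine in $\tau$ over $\Q$, and a rational basis of directions that does not depend on $\tau$. We apply functionals coefficientwise in $\xi$ and $Y$. To a pair $(\Lambda,\tilde\Lambda)$ of elements of this space, chosen independently, we assign the form
\[
 dU+Vd\xi,\qquad U=\Lambda(QL),\quad V=\tilde\Lambda(ML-R).
\]
Taking for $c$ the affine coordinates of the pair defines the forms $\theta_c$. Assertion (a) is clear. Assertion (b) follows from $\theta_c(\partial/\partial Y_0)=\Lambda(Q)\equiv1$ and $J\ge4$.

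\emph{(c):} Take a solution $e$ with $e_n=1$. Define $\lambda\in[0,1]^J$ by $\lambda_1=\tau$, $\kappa^2=1/\sum_je_j$ and $b_j^2=e_j\kappa^2$. Let $\Lambda=\tilde\Lambda$ be the evaluation at $\lambda$. The corresponding $c$ is bounded. The polynomial
\[
 \mu(\xi)=\prod_{j=1}^n\ \prod_{l\in\{2j-1,2j\}}(1+l\kappa^2\xi^2)^{e_j}
\]
satisfies $\mu'=\psi\mu$. With $\tilde U=\Pi IL$ we have $U=R\tilde U$, and therefore
\[
 \theta_c=dU+(\chi U-R)d\xi=R\bigl(d\tilde U+(\psi\tilde U-1)d\xi\bigr)=\frac R\mu\,d\Bigl(\mu\tilde U-\int_0^\xi\mu\Bigr).
\]
We have $\mu\ge1$ on $\R$, and $|\mu(\xi)|\le\exp(4n|\xi|^2)$ for complex $\xi$, however large $e$ is. This gives $B$ and $\cF$.

\emph{(d):} Put $Q_\nu=\Lambda(\lambda^\nu Q)$, $M_\nu=\tilde\Lambda(\lambda^\nu M)$ and $\chi_0=M_0/Q_0$. Since $Q_0\ne0$ on the hypersurface, it is locally a graph over $\xi$ and the $Y_\nu$ with $\nu\ne0$. On it $dU=-Vd\xi$, so locally $U=F(\xi)$ and $V=-F'(\xi)$ for a Nash function $F$. Eliminating $Y_0$ gives
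\[
 -F'=\chi_0F+\sum_{\nu\ne0}(M_\nu-\chi_0Q_\nu)Y_\nu-\tilde\Lambda(R).
\]
Consequently $M_\nu=\chi_0Q_\nu$ for all $\nu$, as rational functions, and $F'+\chi_0F=\tilde\Lambda(R)$.

Put $\bar\lambda_j=\tilde\Lambda(\lambda_j)$. By \eqref{cong}, the identity $M_\nu=\chi_0Q_\nu$ yields
\[
 \tilde\Lambda(\lambda^\nu)+\sum_j\tilde\Lambda(\lambda^\nu\lambda_j)\xi^j\equiv\Lambda(\lambda^\nu)\Bigl(1+\sum_j\bar\lambda_j\xi^j\Bigr).
\]
By induction on $|\nu|$, both $\Lambda$ and $\tilde\Lambda$ agree with the evaluation at $\bar\lambda$ in degrees at most $\delta$. Hence $\bar\lambda_1=\tau$ and $G(\bar\lambda)=0$, and $F'+\chi F=R$ holds at $\lambda=\bar\lambda$. The function $F/R$ then solves the equation in Proposition~\ref{ode}. So $\kappa\ne0$, and the numbers $e_j=b_j^2/\kappa^2$ are non-negative integers with $D(\tau,e)=0$.
\end{proof}

The coefficients $c_i$ in Proposition~\ref{lower} are functions, whereas Proposition~\ref{gadget}(d) concerns constants. The next proposition bridges this gap. Let $\theta_0,\ldots,\theta_q$ be polynomial $1$-forms on $\R^{d'}$ and let $p\ge1$. Let $t$ consist of the coordinates of $\R^{d'}$ and new variables $P_1,\ldots,P_p,Z_2,\ldots,Z_p$, and put
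\begin{equation}\label{eta}
 \eta_0=P_1\theta_0+\sum_{j=2}^pP_j\,dZ_j,\qquad\eta_i=P_1\theta_i\quad(1\le i\le q).
\end{equation}

\begin{prop}\label{leaf}
Let $c_0=1,c_1,\ldots,c_q$ and $f_1,\ldots,f_r$ be Nash functions on a non-empty open set of points $(z,t)$. Suppose that, at every point, $\theta_c=\sum_ic_i\theta_i$ is non-zero and
\[
 \omega:=\sum_ic_i(dz_i+\eta_i)\in\lin\{df_1,\ldots,df_r\}.
\]
Then $r\ge p+1$. If $r=p+1$, then the open set contains a Nash manifold on which $c$ has a constant value $c^*$, and whose projection to $\R^{d'}$ is a Nash hypersurface on which $\theta_{c^*}$ vanishes.
\end{prop}
\begin{proof}
Shrinking the open set, assume that $P_1\ne0$ and that $f=(f_1,\ldots,f_r)$ has constant rank. At a given point, let $\cE=\ker df$ and $\cD=\bigcap_i\ker(dz_i+\eta_i)$. Both spaces lie in $\ker\omega$, and $\cE$ has codimension at most $r-1$ there. The space $\cD$ projects isomorphically onto the $t$-space, which has dimension $d'+2p-1$. We have
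\[
 d\omega=\sum_{i\ge1}dc_i\wedge(dz_i+\eta_i)+\Omega,\qquad
 \Omega=dP_1\wedge\theta_c+P_1\sum_ic_i\,d\theta_i+\sum_{j\ge2}dP_j\wedge dZ_j.
\]
Since $\theta_c\ne0$, the form $\Omega$ has rank at least $2p$ on $\cD$. The form $\omega$ vanishes on the fibers of $f$, so $d\omega$ vanishes on $\cE$. Hence $\cE\cap\cD$ is isotropic for $\Omega$, and
\[
 p\le\tfrac12\operatorname{rank}\Omega\le\dim\cD/(\cE\cap\cD)\le\dim(\ker\omega)/\cE\le r-1.
\]

Let $r=p+1$. Then equality holds throughout. So $\cE+\cD=\ker\omega$, and the radical $\cR$ of $\Omega$ on $\cD$ has dimension $d'-1$ and lies in $\cE$. For $\zeta\in\cR$ we have
\[
 d\omega(\zeta,\cdot)=\sum_{i\ge1}dc_i(\zeta)\,(dz_i+\eta_i).
\]
This form vanishes on $\cE$ and on $\cD$, so it is a multiple of $\omega$. It has no $dz_0$-component, so it is zero. Thus $dc_i(\zeta)=0$ for all $i$.

Pairing $\zeta$ under $\Omega$ with the coordinate vectors of $P_1,P_j,Z_j$ gives $\theta_c(\zeta)=dZ_j(\zeta)=dP_j(\zeta)=0$ for $j\ge2$. Since $\omega(\zeta)=0$, the differential of $\sum_ic_iz_i$ vanishes on $\zeta$, too. Moreover $\cR$ projects injectively to $\R^{d'}$, because $\Omega(\partial/\partial P_1,\cdot)=\theta_c\ne0$.

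We have shown that $\cR$ lies in the kernel of the differential of
\[
 \Psi=\Bigl(f,\ c,\ \sum_ic_iz_i,\ Z_2,\ldots,Z_p\Bigr).
\]
Shrink the open set so that $\Psi$ has constant rank, and let $\cY$ be a fiber. On $\cY$ we have $c=c^*$ and $0=\omega=P_1\theta_{c^*}$. The projection $\cY\to\R^{d'}$ has rank at least $\dim\cR=d'-1$. Its rank is at most $d'-1$, since the non-zero form $\theta_{c^*}$ pulls back to zero. A small piece of $\cY$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $p=m-3\ge1$. Take the forms $\theta_i$ from Proposition~\ref{gadget} and substitute $\xi=\eps t_1$. Define $\eta_i$ by \eqref{eta} and $\omega_i$ by \eqref{forms}. The numbers $d$ and $q$ do not depend on $\eps$ or $\tau$. The substitution does not increase any coefficient, so the bounds in Proposition~\ref{gadget} hold uniformly in $\eps\le1$ and $\tau\in[0,1]$.

We fix a rational $\eps$ that is small enough for two purposes. First, Proposition~\ref{upper} has to apply, with $\pi=\mathrm{id}$ and suitably enlarged $B$ and $\cF$, to the representations used below. Second, we require
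\begin{equation}\label{nonzero}
 \theta_c(\partial/\partial Y_0)\ne0\qquad\text{whenever }|t_1|\le1\text{ and }|c|_\infty\le C\eps^{-4},
\end{equation}
with $C$ from Proposition~\ref{lower}. This is possible by Proposition~\ref{gadget}(b), since $|\xi|^5\le\eps^5$. The resulting spectrahedra $K$ give a polynomial family of slices $S_\tau$.

By Proposition~\ref{gadget}(a), each of $\omega_1,\ldots,\omega_q$ has a representation as in Proposition~\ref{upper} with one term, and $\omega_0$ has one with $p+1$ terms. Taking $c=0$ gives $\sxdeg(S_\tau)\le m+1$. Propositions~\ref{lower} and~\ref{leaf}, together with \eqref{nonzero}, give $\sxdeg(S_\tau)-2\ge p+1$. So the degree is $m$ or $m+1$.

\emph{Case~1: $D(\tau,e)=0$ has a solution in $\Z_{\ge0}^n$.} With $c,a,f$ from Proposition~\ref{gadget}(c), we have
\[
 \omega_0+\sum_{i\ge1}c_i\omega_i=d\Bigl(z_0+y^2+\sum_{i\ge1}c_iz_i\Bigr)+P_1a\,df+\sum_{j=2}^pP_j\,dZ_j.
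\]
This representation has $p$ terms, so $\sxdeg(S_\tau)=m$ by Proposition~\ref{upper}.

\emph{Case~2: there is no solution.} Suppose that $\sxdeg(S_\tau)=m$. By Proposition~\ref{lower} and \eqref{nonzero}, Proposition~\ref{leaf} applies with $r=p+1$. It yields a constant $c^*$ and a Nash hypersurface on which $\theta_{c^*}$ vanishes and at whose points $\theta_{c^*}(\partial/\partial Y_0)\ne0$. This contradicts Proposition~\ref{gadget}(d). Hence $\sxdeg(S_\tau)=m+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{undec}]
\emph{(a):} By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat93}, every recursively enumerable set $A$ of positive integers consists of the positive integers $j$ for which some fixed integer polynomial equation $D_0(j,e)=0$ is solvable in non-negative integers. Take a non-recursive $A$, and apply Theorem~\ref{main} to
\[
 D=(\tau e_0-1)^2+D_0(e_0,e)^2.
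\]
The slice $S_{1/j}$ is spanned by rational matrices of a fixed size that are computable from $j$. It has degree at most $m$ if and only if $j\in A$. Larger sizes $k$ are obtained by adding zero rows and columns.

\emph{(b):} For fixed $N$, the existence of an $(\cS_+^m)^N$-lift is a first-order statement over $\R$, which is decidable by Tarski's theorem. A computable bound on $N$ would therefore contradict (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{nonsa}]
Apply Theorem~\ref{rank} with $n=m-2$, adding zero rows and columns if necessary. A condition as in the statement would define a semi-algebraic subset of $[1,2]^n$ that contains all rational points and no point whose coordinates are linearly independent over $\Q$. This set would be dense and have empty interior, which is impossible for a semi-algebraic set.
\end{proof}

\end{document}
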